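\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm d}
\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\renewcommand{\labelenumi}{(\roman{enumi})}

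\title{Guiding diffusions against superlinear drag:\\
missed bearings and heavy-tailed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion can be conditioned on a terminal bearing by adding the guiding term of a linear
model to its drift and weighting the resulting paths. This is known to be valid for forces of
linear growth. We determine what happens under superlinear drag. Consider a chain of $k\ge2$
integrators with additive noise and a drag of increasing size $\omega(\|v\|)$ on the last
block $v$. We prove that the guided process ends on the observed ray almost surely if and only
if $\int^\infty\omega(s)^{-(k-1)/k}\dd s=\infty$. In position--velocity models quadratic drag
is therefore admissible, whereas for the cubic nearly-constant-speed model the terminal position
has full support. For almost every bearing the weighted paths still represent the conditioned
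law. For confining gradient forces on the last block, of polynomial order $\gamma>\min(k,2)$,
we prove that the weights have moments of all orders below two and of none above two. Their
variance is infinite if the guiding term comes from the force-free model. This includes the
classical bridge proposal for the double well. Multiplying the force in the proposal by
$\theta>0$ moves the critical order to exactly $1+\theta^{-2}$.

\medskip\noindent
2020 Mathematics Subject Classification: Primary 60J60; Secondary 60H10, 65C05.
\end{abstract}

\section{Introduction}

Most continuous-time models for a moving object are chains of integrators driven by noise. The
state $Z=(Z^{(1)},\dots,Z^{(k)})$ consists of $k$ blocks in $\RR^p$. The first block
$X=Z^{(1)}$ is the position, and the forces act on the last block $V=Z^{(k)}$:
\begin{equation}\label{eq:Z}
 \dd Z^{(j)}_t=Z^{(j+1)}_t\dd t\quad(j<k),\qquad
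 \dd V_t=\big[\ell(Z_t)+f(Z_t)\big]\dd t+\dd W_t,\qquad Z_0=z_0 .
\end{equation}
Here $\ell$ is affine, $f$ is locally Lipschitz and $W$ is a Brownian motion in $\RR^p$. For
$k=2$ the last block is the velocity.

Suppose that the bearing $X_T/\|X_T\|$ is observed to be $u$. To sample the conditioned process,
van der Meulen \cite{vdM} computes the density $g(t,z)$ of the bearing at $u$, given $Z_t=z$, in
the \emph{linear model} $f\equiv0$. With $r=\nabla_v\log g$, the \emph{guided process} is obtained
by replacing the equation for $V$ by
\begin{equation}\label{eq:guided}
 \dd V_t=\big[\ell(Z_t)+f(Z_t)+r(t,Z_t)\big]\dd t+\dd W_t,\qquad t<T .
\end{equation}
He proves that, for $f$ of linear growth and almost every $u$, this process ends on the ray
$\{Ru\colon R>0\}$ and its law is equivalent to the conditioned law. The likelihood ratio is
proportional to the weight
\begin{equation}\label{eq:Psi}
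 \Psi=\exp\Big(\int_0^T\ip{f(Z_t)}{r(t,Z_t)}\dd t\Big).
\end{equation}

The main example of \cite{vdM} does not have linear growth. It is a planar target whose speed is
kept near $v_*$ by the force $b(v)=-\kappa(\|v\|^2-v_*^2)v$, and it is brought within the theory
by cutting off $b$ at a large speed $K$. As $b$ is strongly stabilising, one expects the cut-off
to be a technical convenience. In this paper we ask what the method does without it. It turns out
that the guided process can miss the ray, and that the weights can have infinite variance.

\subsection{Approach}

The guiding term is singular at time $T$, and a strong drag can resist it. Let $k\ge2$ and let
$f(z)=-\omega(\|v\|)v/\|v\|$, up to a term of linear growth, where $\omega$ increases continuously
from $0$ to $\infty$. Theorem~\ref{thm:hit} shows that the guided process ends on the ray almost
surely if and only if
\begin{equation}\label{eq:test}
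 \int_1^\infty\omega(s)^{-(k-1)/k}\dd s=\infty .
\end{equation}
If the integral converges, the terminal position exists and its law has full support in $\RR^p$.
The sufficiency of \eqref{eq:test} extends to a larger class of dissipative forces. The proof is
pathwise. It compares two functionals of the solution, of which the first can only grow if the
second is used up.

Missing the ray does not bias the method. For almost every bearing, the conditioned law is obtained
by weighting the bounded guided paths and discarding the others (Proposition~\ref{prop:ac}). The
quality of the weights is a separate matter. Suppose that $\ell$ depends only on $v$, and that
$f=-\nabla U(v)$ is a confining force of polynomial order $\gamma>\min(k,2)$; here $k=1$ is allowed.
Theorem~\ref{thm:moments} shows that $\Psi$ has moments of all orders below $2$ and of none above
$2$, for every time horizon, starting point and bearing. If $\ell\equiv0$, the second moment is
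infinite as well. More generally, if the proposal uses the force $\theta f$, the critical order is
$1+\theta^{-2}$, so that any $\theta\in(0,1)$ gives a finite variance. For the proof we write a
moment as an expectation for the guided process with the force \emph{reversed}, and bound the
integrand from below by means of the Jacobian of its flow.

All results also hold for conditioning on a terminal point. In particular, the weights of the
classical bridge proposal for the double-well diffusion have infinite variance
(Example~\ref{ex:well}).

\subsection{Related work}

Proposals that add a pulling term to the drift go back to Clark \cite{Clark} and Delyon and Hu
\cite{DH}. In \cite{DH} the nonlinear drift is kept in the proposal when it is bounded (Theorem~5)
and is left out when it is not (Theorems~2 and~6). These are our cases $\theta=1$ and $\theta=0$,
and it is remarked there that their efficiencies are difficult to compare. Guiding terms from linear
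models were introduced in \cite{SMZ}. They were extended to hypo-elliptic models in \cite{BMS}, for
globally Lipschitz coefficients and under a boundedness condition on the difference of the two
drifts, and to general Markov processes in \cite{CMS}. These papers and \cite{vdM} give sufficient
conditions for absolute continuity. We do not know of an earlier growth criterion that is also
necessary for reaching the target.

The closest result on the weights is due to Ruzayqat and Awadelkarim
\cite[Propositions 5.3 and 5.6]{RA}. They show that the usual proposals can have infinite variance
when the noise is multiplicative, and they construct proposals with bounded weights for uniformly
elliptic equations with bounded smooth coefficients. In our setting the noise is additive and is
matched exactly by the linear model. The heavy tail is caused by the drift alone.

Several of our tools are standard. Section~\ref{sec:ac} is a localised version of the argument in
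\cite[Section 6]{vdM}, which builds on \cite{DH}. Removing the stochastic integral by It\^o's formula
for a gradient drift is the starting point of the exact algorithm of Beskos and Roberts \cite{BR}.
For $k=2$ the threshold at quadratic growth is reminiscent of Nagumo's condition for two-point
boundary value problems \cite{Nagumo}, although the integral in \eqref{eq:test} is a different one.

\subsection{Outline}

Section~\ref{sec:motivation} explains the two effects informally. Section~\ref{sec:guide} describes
the guiding term near time $T$ and derives the pathwise inequalities on which the paper rests.
Section~\ref{sec:ac} treats absolute continuity. The integral test is proved in
Section~\ref{sec:hit} and the result on moments in Section~\ref{sec:moments}. In
Section~\ref{sec:ncs} we return to the nearly-constant-speed model. One computation is deferred to
the appendix.

\subsection{Notation}

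We write $\tau=\tau(t)=T-t$, and $x$ and $v$ for the first and last block of $z\in\RR^{kp}$. The
\emph{target} is either the ray $\{Ru\colon R>0\}$, with $\|u\|=1$ and $p\ge2$, or a point, with
$p\ge1$. After a translation the point is the origin. The codimension of the target is denoted by
$\nu$, so that $\nu=p-1$ for a ray and $\nu=p$ for a point. ``Almost every target'' refers to
surface measure for $u$ and to Lebesgue measure for the point. The normal density is
$\varphi(\cdot\,;m,\Sigma)$. As in \cite{vdM}, a law and its expectation have the same symbol.
Positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means
$cb\le a\le Cb$.

\section{Motivation: the nearly-constant-speed target}\label{sec:motivation}

This section is heuristic and is not used in the proofs. Take $k=2$, $\ell\equiv0$ and $f=b$. If $x$
and $v$ denote the components of position and velocity normal to the ray, then the normal component
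of $r$ is $-3(x+\tau v)/\tau^2$; see \cite[Section 5]{vdM}.

Suppose that $\tau$ is small and $x$ is not. The guiding term is then about $-3x/\tau^2$, and it is
balanced by the drag at the speed
\[
 |v|\approx(3|x|/\kappa)^{1/3}\,\tau^{-2/3}.
\]
This speed tends to infinity, but it is integrable in time. The object moves by $O(\tau^{1/3})$ in
the remaining time and does not reach the ray. For quadratic drag the speed would be of order
$1/\tau$, which is just not integrable.

Next consider a smooth path that solves $\dot v=-f+r$, the guided equation with the force reversed,
and put $S=\int_0^T\|f\|^2\dd t$. To follow this path, the guided process needs the noise
$\dot W=-2f$, at a cost $e^{-2S}$ in probability. Since $f$ is a gradient,
$\int\ip fr\dd t=S+\int\ip f{\dot v}\dd t$ equals $S$ up to boundary terms. The weight is thus about
$e^S$ with probability about $e^{-2S}$. This suggests a tail of index $2$, provided that there are
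such paths with bounded endpoints and arbitrarily large $S$. We shall find them by solving the
reversed equation backwards in time.

\section{The guiding term near the terminal time}\label{sec:guide}

In the linear model, $X_T$ given $Z_t=z$ is normal with mean $m(t,z)$ and positive definite
covariance $\Sigma(t)$. The guiding function is
\[
 g(t,z)=\int_0^\infty R^{p-1}\varphi\big(Ru;m(t,z),\Sigma(t)\big)\dd R
 \qquad\text{or}\qquad g(t,z)=\varphi\big(0;m(t,z),\Sigma(t)\big),
\]
for a ray and a point respectively. It is smooth and positive on $[0,T)\times\RR^{kp}$.

\begin{defn}
Let $N(x)=x-\ip xu_+u$ for a ray and $N(x)=x$ for a point. Define
\[
 y(t,z)=(k-1)!\sum_{j=1}^{k-1}\frac{\tau^{j-1}}{(j-1)!}\,z^{(j)},\qquad
 n(t,z)=y(t,z)+\tau^{k-1}v .
\]
\end{defn}

For $k=2$ we have $y=x$ and $n=x+\tau v$, and for $k=1$ we have $y=0$ and $n=v$. The number
$\|N(x)\|$ is the distance from $x$ to the target. The map $N$ is $1$-Lipschitz and positively
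homogeneous. It is the gradient of the convex function $\frac12\|N\|^2$, and is therefore monotone:
$\ip{N(x)-N(x')}{x-x'}\ge0$.

\begin{lem}\label{lem:r}
There is a constant $C$ such that for all $t<T$ and all $z$, with $n=n(t,z)$,
\begin{align}
 \big\|r(t,z)+(2k-1)\tau^{-k}N(n)\big\|&\le C\big(\tau^{-1/2}+\|z\|+\tau^{1-k}\|N(n)\|\big),
 \label{eq:r}\\
 \dv_v r(t,z)&\le-(2k-1)\nu/\tau+C. \label{eq:div}
\end{align}
\end{lem}

The proof is given in the appendix.

Since the noise is additive, \eqref{eq:guided} can be solved path by path. Put $w_t=W_t-W_T$. We
work on intervals $[t_0,T]$ on which
\begin{equation}\label{eq:w}
 \|w_t\|\le M\tau^{1/3},\qquad t_0\le t\le T .
\end{equation}
By the law of the iterated logarithm, \eqref{eq:w} holds almost surely with $t_0=0$ and a random
$M$. For fixed $M$, its probability tends to one as $t_0\uparrow T$.

Given a solution $Z$, let $\hat V=V-w$, and let $\hat Z$ be $Z$ with its last block replaced by
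$\hat V$. Then $\hat Z$ solves an ordinary differential equation. Write $y_t=y(t,\hat Z_t)$ and
$n_t=n(t,\hat Z_t)$, and define
\[
 \rho_t=(1+\|\hat Z_t\|^2)^{1/2},\qquad \xi_t=\tau^{1-k}\|N(n_t)\|,\qquad G_t=\rho_t+2\xi_t .
\]
For $k\ge2$, define also
\[
 H_t=\frac{2k-1}{k-1}\|N(y_t)\|^2+\tau^{2k-2}\rho_t^2 .
\]
Note that $G\ge1$. Since $\|N(n)-N(y)\|\le\tau^{k-1}\rho$, we have $H\asymp\tau^{2k-2}G^2$.

\begin{lem}\label{lem:path}
Assume \eqref{eq:w}. Let $Z$ solve \eqref{eq:guided} on a subinterval of $[t_0,T)$, and write $f$ for
$f(Z_t)$. Then
\begin{align}
 \ddt\hat V&=-(2k-1)\tau^{-k}N(n)+f+e,\qquad\|e\|\le C\tau^{-2/3}G,\label{eq:V}\\
 \dot G&\le-\xi/\tau+3\|f\|+C\tau^{-2/3}G\qquad\text{almost everywhere},\label{eq:G}\\
 \dot H&\le-2\tau^{2k-3}\rho^2+2\tau^{2k-2}\ip{\hat V}f+C\tau^{-2/3}H\qquad(k\ge2).\label{eq:H}
\end{align}
The constant depends on $M$, but not on $f$, on $t_0$ or on the solution.
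\end{lem}

\begin{proof}
Replacing $Z$ by $\hat Z$ changes $\tau^{-k}N(n)$ by at most $\|w\|/\tau\le M\tau^{-2/3}$. Also
$\|\ell(Z)\|\le C\rho$. Hence \eqref{eq:V} follows from \eqref{eq:r}.

The derivative of the sum defining $y_t$ telescopes, which gives
\begin{equation}\label{eq:ydot}
 \dot y=(k-1)\tau^{k-2}V,\qquad \dot n=\tau^{k-1}\ddt\hat V+(k-1)\tau^{k-2}w .
\end{equation}
The function $\|N(n_t)\|$ is locally Lipschitz. Its derivative is $\ip{N(n)}{\dot n}/\|N(n)\|$ where
$N(n)\ne0$, and is zero at almost all other times. Therefore
\[
 \dot\xi\le-k\xi/\tau+\|f\|+C\tau^{-2/3}G,\qquad
 \dot\rho\le(2k-1)\xi/\tau+\|f\|+C\tau^{-2/3}G,
\]
and \eqref{eq:G} follows. For $k\ge2$, \eqref{eq:V} and \eqref{eq:ydot} give
\begin{align*}
 \dot H\le{}&2(2k-1)\tau^{k-2}\big[\ip{N(y)-N(n)}{\hat V}+\ip{N(y)}w\big]\\
 &-(2k-2)\tau^{2k-3}\rho^2+2\tau^{2k-2}\ip{\hat V}f+C\tau^{2k-2}\tau^{-2/3}G^2 .
\end{align*}
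The first inner product is nonpositive, because $n-y=\tau^{k-1}\hat V$ and $N$ is monotone. For the
second, $\tau^{k-2}\|N(y)\|\|w\|\le C\tau^{2k-2}\tau^{-2/3}G$. This proves \eqref{eq:H}.
\end{proof}

The next lemma says that the solution is trapped once the force has too little time left to act.

\begin{lem}\label{lem:trap}
Assume \eqref{eq:w}. There is a $\tau_*>0$, depending on $M$, with the following property. If
$s\ge t_0$, $\tau(s)\le\tau_*$ and
\[
 \tau(s)\sup_{\|z\|\le3G_s}\|f(z)\|\le G_s/6,
\]
then the solution continues to $[s,T)$, where it satisfies $G\le2G_s$ and $\|Z\|\le3G_s$.
\end{lem}

\begin{proof}
Take $\tau_*$ so small that $\|w\|\le1$ on $[s,T]$. As long as $G\le2G_s$ we have $\|Z\|\le3G_s$, and
\eqref{eq:G} gives $G_t\le G_s\big(\frac32+6C\tau_*^{1/3}\big)$. For small $\tau_*$ this is less than
$2G_s$, so that the level $2G_s$ is never reached.
\end{proof}

\section{Absolute continuity without linear growth}\label{sec:ac}

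Let $\LL$ be the law of the linear model, and let $\LL^\star$ be this law conditioned on the target.
For a point, $\LL^\star$ is a Gaussian bridge. For a ray, it is the mixture of the Gaussian laws given
$X_T=Ru$, with mixing density proportional to $R^{p-1}\varphi(Ru;m(0,z_0),\Sigma(0))$. In both cases
the paths are continuous on $[0,T]$ and end in the target. By the Markov property,
\begin{equation}\label{eq:Lstar}
 \frac{\mathrm d\LL^\star}{\mathrm d\LL}\Big|_{\mathcal F_t}=\frac{g(t,Z_t)}{g(0,z_0)},\qquad t<T,
\end{equation}
where $(\mathcal F_t)$ is the natural filtration. Hence $W^\star_t=V_t-v_0-\int_0^t(\ell+r)\dd s$ is a
Brownian motion under $\LL^\star$, by Girsanov's theorem. We shall also use that $Z_t$, for $t>0$, is
a nondegenerate Gaussian vector under $\LL$, since a chain of integrators is controllable.

For a locally Lipschitz $f$, let $\PP^f$ be the law of the maximal solution of \eqref{eq:guided}. Let
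$\Gamma_K$ be the event that this solution exists on $[0,T)$ and satisfies $\|Z\|\le K$ there, and put
$\Gamma=\bigcup_K\Gamma_K$. Under $\LL^\star$, the random variable
\[
 D^f=\exp\Big(\int_0^T\ip{f(Z_t)}{\mathrm dW^\star_t}-\frac12\int_0^T\|f(Z_t)\|^2\dd t\Big)
\]
is finite and positive.

\begin{lem}\label{lem:girsanov}
For every target, every locally Lipschitz $f$ and every event $A$,
\[
 \PP^f(A\cap\Gamma)=\LL^\star\big[D^f\ind_A\big].
\]
Almost surely on $\Gamma$, the limit $Z_T$ exists, $X_T$ lies in the target, and
$\int_0^T\|r(t,Z_t)\|\dd t<\infty$.
\end{lem}

\begin{proof}
For bounded $f$, Girsanov's theorem and uniqueness in law on each $[0,t]$, $t<T$, give
$\mathrm d\PP^f=D^f\dd\LL^\star$. In general, let $f_K$ be bounded, Lipschitz and equal to $f$ on the
ball of radius $K+1$. On $\Gamma_K$ the solutions for $f$ and $f_K$ agree, and $D^f=D^{f_K}$. Thus
$\PP^f(A\cap\Gamma_K)=\LL^\star[D^f\ind_{A\cap\Gamma_K}]$, and we let $K\to\infty$.

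It remains to check that $r$ is integrable under $\LL^\star=\PP^0$. By \eqref{eq:G} with $f\equiv0$,
$G$ is bounded and $\xi/\tau$ is integrable. By \eqref{eq:V},
$\|r\|\le(2k-1)\xi/\tau+C\tau^{-2/3}G$.
\end{proof}

From now on, $\Psi$ is defined by \eqref{eq:Psi} on $\Gamma$, and $\Psi=0$ off $\Gamma$. Suppose that
\begin{equation}\label{eq:khas}
 \ip v{f(z)}\le C(1+\|z\|^2).
\end{equation}
By Khasminskii's test with the function $1+\|z\|^2$ \cite[Chapter 3]{Kh}, the model \eqref{eq:Z} does
not explode. Nor does \eqref{eq:guided} explode before $T$, since by \eqref{eq:r} the function $r$ has
linear growth on $[0,t]$ for $t<T$. Let $\PP$ be the law of \eqref{eq:Z} and $\PP^\star$ its
conditional law given the observed bearing or point. Let $h$ be the density of the observation under
$\PP$, evaluated at the observed value.

\begin{prop}\label{prop:ac}
Assume \eqref{eq:khas}. For almost every target,
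\[
 \frac{\mathrm d\PP^\star}{\mathrm d\PP^f}=\frac{g(0,z_0)}h\,\Psi
 \qquad\text{and}\qquad h=g(0,z_0)\,\PP^f[\Psi].
\]
In particular, $\PP^\star$ and $\PP^f$ are equivalent if and only if $\PP^f(\Gamma)=1$.
\end{prop}

\begin{proof}
By \cite[Theorem 1]{DH}, Girsanov's formula holds for a locally Lipschitz change of drift in the range
of the noise, provided that both equations have strong solutions on $[0,T]$. Thus
$\mathrm d\PP/\mathrm d\LL=\mathcal E_T=\lim_{t\uparrow T}\mathcal E_t$, where
\[
 \mathcal E_t=\exp\Big(\int_0^t\ip f{\mathrm dV-\ell\dd s}-\frac12\int_0^t\|f\|^2\dd s\Big).
\]
Conditioning on the observation shows that $h$ exists, and that
$\mathrm d\PP^\star/\mathrm d\LL^\star=\mathcal E_T\,g(0,z_0)/h$ for almost every target. By
\eqref{eq:Lstar}, stochastic integrals up to a time $t<T$ are the same under $\LL$ and $\LL^\star$.
Substituting $\mathrm dV-\ell\dd s=\mathrm dW^\star+r\dd s$ and letting $t\uparrow T$, we find
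$\mathcal E_T=\Psi D^f$ under $\LL^\star$. Now apply Lemma~\ref{lem:girsanov}.
\end{proof}

\section{When the guided process reaches the target}\label{sec:hit}

In this section $k\ge2$ and $\alpha=(k-1)/k$.

\begin{ass}\label{ass:drag}
The force $f$ is locally Lipschitz and can be written as $f=f_1+f_2$, where
\begin{align*}
 \|f_1(z)\|&\le\omega(\|v\|), & \ip v{f_1(z)}&\le-c_0\|v\|\,\|f_1(z)\|,\\
 \|f_2(z)\|&\le C(1+\|z\|)^{k/(k-1)}, & \ip v{f_2(z)}&\le C(1+\|z\|^2),
\end{align*}
for some $c_0>0$ and an increasing homeomorphism $\omega$ of $[0,\infty)$.
\end{ass}

The term $f_1$ is a drag. The term $f_2$ can be any force of linear growth, and it may contain
superlinear forces that do no work. The assumption implies \eqref{eq:khas}.

\begin{thm}\label{thm:hit}
Under Assumption~\ref{ass:drag}, the following holds for every $T$, $z_0$, $\ell$ and every target.
\begin{enumerate}
\item If $\int_1^\infty\omega(s)^{-\alpha}\dd s=\infty$, then $\PP^f(\Gamma)=1$. In particular, the
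guided process ends in the target almost surely.
\item Suppose that $\int_1^\infty\omega(s)^{-\alpha}\dd s<\infty$, that
$\|f_1(z)\|\ge c_0\,\omega(\|v\|)$, and that $f_2$ has linear growth. Then
$X_T=\lim_{t\uparrow T}X_t$ exists $\PP^f$-almost surely, and its law charges every nonempty open
subset of $\RR^p$. In particular, the guided process misses the target with positive probability.
\end{enumerate}
\end{thm}

\begin{proof}
By Tonelli's theorem,
$\alpha\int_1^\infty\omega^{-1}(a)a^{-\alpha-1}\dd a=\int_0^\infty(1\vee\omega(s))^{-\alpha}\dd s$. By
monotonicity and a change of variables, for any $c>0$ and $B>1$ each of the quantities
\begin{equation}\label{eq:equiv}
 \sum_{j\ge1}B^{-\alpha j}\omega^{-1}(cB^j)\qquad\text{and}\qquad
 \int_0^Ts^{k-2}\,\omega^{-1}(cs^{-k})\dd s
\end{equation}
is therefore infinite if and only if \eqref{eq:test} holds.

\emph{Step 1: a decreasing functional.} Assume \eqref{eq:w}. We have
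\[
 \ip{\hat V}{f_1}\le(\|w\|-c_0\|V\|)\|f_1\|\le-\tfrac12c_0\|V\|\|f_1\|+C,
\]
because $f_1$ is bounded on $\{\|v\|\le2\sup\|w\|/c_0\}$. Also $\ip{\hat V}{f_2}\le C\rho^2$, because
$k/(k-1)\le2$. By \eqref{eq:H} there is a constant $C_1$, independent of $t_0$, such that
$\tilde H=H\exp(C_1\tau^{1/3})$ satisfies
\begin{equation}\label{eq:Htilde}
 \ddt\tilde H\le-2\tau^{2k-3}\rho^2-c_0\tau^{2k-2}\|V\|\|f_1\| .
\end{equation}

\emph{Step 2: two inequalities for part (i).} Fix a path for which \eqref{eq:w} holds with $t_0=0$.
Constants may now depend on this path. Put
\[
 Q=G/\tau,\qquad E=\tilde H^{1/(2k)},\qquad\text{so that}\qquad
 E\asymp(\tau^{k-1}G)^{1/k}=GQ^{-\alpha}.
\]
By \eqref{eq:Htilde}, the function $\tau^{2k-3}\rho^2$ is integrable on $[0,T)$, and
\begin{equation}\label{eq:E}
 -\dot E\ge c\,E\,\frac{\|V\|\|f_1\|}{G^2}\ge c\,Q^{-\alpha}\|V\|\,\frac{\|f_1\|}G .
\end{equation}
Let $\eps=1/24$ and $\chi=G^{-1}\|f_1\|\ind\{\|f_1\|>\eps Q\}$. Then $\|f_1\|/G\le\eps/\tau+\chi$. By
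Young's inequality applied to $\tau\rho^{1/(k-1)}$,
\[
 \|f_2\|/G\le C\rho^{1/(k-1)}\le\eps/\tau+C\tau^{2k-3}\rho^2 .
\]
Hence \eqref{eq:G} gives
\begin{equation}\label{eq:logG}
 \ddt\log G\le\frac1{4\tau}+3\chi+\iota,
\end{equation}
where $\iota\ge0$ is integrable on $[0,T)$.

\emph{Step 3: proof of (i).} It suffices to show that $G$ is bounded. Suppose that it is not. Let
$B>1$ be a large number, to be chosen below. The function $Q$ is continuous and tends to infinity. For
large $j$, let $s_j$ be the last time at which $Q=B^j$, and let $t_j$ be the first time after $s_j$ at
which $Q=B^{j+1}$. The intervals $[s_j,t_j]$ do not overlap, $s_j\to T$, and $B^j\le Q\le B^{j+1}$ on
$[s_j,t_j]$. We claim that, for all large $j$,
\begin{equation}\label{eq:claim}
 E_{s_j}-E_{t_j}\ge c\,B^{-\alpha j}\omega^{-1}(\eps B^j).
\end{equation}
As $E$ is positive and decreasing, this contradicts the divergence of the series in \eqref{eq:equiv}.

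First consider the indices with $E_{t_j}\ge E_{s_j}/2$. Since $G\asymp EQ^\alpha$, we have
$G_{t_j}/G_{s_j}\ge c_1B^\alpha$, with $c_1$ independent of $B$. As $\alpha\ge1/2$, we can choose $B$
such that
\[
 \log c_1+(\alpha-\tfrac14)\log B\ge3+\int_0^T\iota\dd t .
\]
Then $G_{t_j}\ge G_{s_j}$, so that
$\int_{s_j}^{t_j}\tau^{-1}\dd t=\log B-\log(G_{t_j}/G_{s_j})\le\log B$. Integrating \eqref{eq:logG}
now gives $\int_{s_j}^{t_j}\chi\dd t\ge1$. At the times in this interval at which $\chi>0$, we have
$\|V\|\ge\omega^{-1}(\eps B^j)$. Thus \eqref{eq:claim} follows from \eqref{eq:E}.

Next consider the indices with $E_{t_j}<E_{s_j}/2$. We may assume that there are infinitely many. Then
$E\to0$, and hence $\tau G^{1/(k-1)}\to0$. If $\omega(3G_s)\le\eps Q_s$ at some time $s$, then
\[
 \tau(s)\sup_{\|z\|\le3G_s}\|f(z)\|\le G_s\big(\eps+C\tau(s)G_s^{1/(k-1)}\big).
\]
For $s$ close to $T$, Lemma~\ref{lem:trap} would imply that $G$ is bounded. Therefore
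$\omega^{-1}(\eps B^j)<3G_{s_j}$ for all large $j$, and for the indices under consideration
\[
 B^{-\alpha j}\omega^{-1}(\eps B^j)\le3G_{s_j}Q_{s_j}^{-\alpha}\le CE_{s_j}\le2C(E_{s_j}-E_{t_j}).
\]
This proves \eqref{eq:claim}, and with it part (i).

\emph{Step 4: a speed limit for part (ii).} Suppose that \eqref{eq:w} holds and that
$\|Z_{t_0}\|\le M$. In this step the constants depend on $M$ but not on $t_0$. By \eqref{eq:Htilde},
$H\le C$ on $[t_0,T)$, so that $G\le C\tau^{1-k}$. As $f_2$ has linear growth, \eqref{eq:V} shows that
the derivative of $\hat V$ differs from $f_1$ by at most $C_2\tau^{-k}$. If $\|\hat V\|\ge C_3$ and
$C_3$ is large, then $\|w\|-c_0\|V\|\le-\frac12c_0\|\hat V\|$, and hence
\[
 \ddt\|\hat V\|\le-\tfrac12c_0^2\,\omega(\|V\|)+C_2\tau^{-k}.
\]
We take $C_3$ larger than $\sup\|w\|$ and $\|\hat V_{t_0}\|$. Then $\|\hat V\|$ starts below the
increasing function $C_3+\omega^{-1}(2C_2c_0^{-2}\tau^{-k})$, and decreases whenever it lies above it.
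Therefore
\[
 \|V_t\|\le C+\omega^{-1}(C\tau^{-k}),\qquad t_0\le t<T .
\]
By Taylor's formula,
\[
 X_t=\sum_{j=1}^{k-1}\frac{(t-t_0)^{j-1}}{(j-1)!}Z^{(j)}_{t_0}
 +\int_{t_0}^t\frac{(t-s)^{k-2}}{(k-2)!}V_s\dd s .
\]
The integral in \eqref{eq:equiv} is finite, so $X_T$ exists by dominated convergence, and
\begin{equation}\label{eq:disp}
 \|X_T-X_{t_0}\|\le C\tau(t_0)+C\int_0^{\tau(t_0)}s^{k-2}\,\omega^{-1}(Cs^{-k})\dd s .
\end{equation}

\emph{Step 5: proof of (ii).} Step 4, with $t_0=0$ and a random $M$, shows that $X_T$ exists almost
surely. Fix $x\in\RR^p$ and $\delta\in(0,1)$, and let $M=\|x\|+1$. Choose $t_0>0$ so close to $T$ that
the right-hand side of \eqref{eq:disp} is less than $\delta$ and \eqref{eq:w} has positive probability.
The event $\{\|Z_{t_0}-(x,0,\dots,0)\|<\delta\}$ has positive probability by Lemma~\ref{lem:girsanov}
and \eqref{eq:Lstar}, and it is independent of \eqref{eq:w}. If both events occur, then
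$\|X_T-x\|<2\delta$.
\end{proof}

\begin{ex}
For $f(z)=-\kappa\|v\|^{\gamma-1}v$ with $\kappa>0$ and $\gamma\ge1$, the guided process reaches the
target almost surely if and only if $\gamma\le k/(k-1)$. For $k=2$ this includes quadratic air
resistance, to which gravity and a quadratic lift force may be added. For models with three blocks,
such as the Singer model, the threshold for a damping of the acceleration is $3/2$. For $k=2$ and
$\omega(s)=s^2\log^a(e+s)$ with $a\ge0$, the condition is $a\le2$.
\end{ex}

\section{Moments of the weights}\label{sec:moments}

In this section $k\ge1$.

\begin{ass}\label{ass:grad}
We have $\ell(z)=Jv+\beta$ and $f(z)=-\nabla U(v)$, where $U\in C^2(\RR^p)$ and, for some
$\gamma>\min(k,2)$,
\[
 \ip v{\nabla U(v)}\ge c\|v\|^{\gamma+1}-C,\qquad\|\nabla^2U(v)\|\le C(1+\|v\|)^{\gamma-1}.
\]
\end{ass}

Put $\mathcal AU=\frac12\Delta U+\ip\ell{\nabla U}$. The assumption implies \eqref{eq:khas}. It also
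implies that $U$ is bounded below, and that
\begin{equation}\label{eq:dominate}
 \|\nabla U(v)\|\asymp\|v\|^\gamma,\qquad
 |\Delta U(v)|+|\mathcal AU(v)|=o(\|\nabla U(v)\|^2)\qquad\text{as }\|v\|\to\infty .
\end{equation}

\subsection{Reversing the force}

Define
\[
 I_t=\int_0^t\ip fr\dd s,\qquad S_t=\int_0^t\|f\|^2\dd s,\qquad
 \Lambda_t=U(v_0)-U(V_t)+\int_0^t\mathcal AU(V_s)\dd s .
\]
We omit the subscript when $t=T$. It\^o's formula for $U(V_t)$ reads
\begin{equation}\label{eq:ito}
 \int_0^t\ip f{\mathrm dW^\star}=\Lambda_t-I_t .
\end{equation}
A first consequence is that formula \eqref{eq:Psi} discards the unbounded paths by itself.

\begin{lem}\label{lem:zero}
Under Assumption~\ref{ass:grad}, $\Psi=\lim_{t\uparrow T}e^{I_t}$ holds $\PP^f$-almost surely.
\end{lem}

\begin{proof}
Only the complement of $\Gamma$ needs attention. There $S_T=\infty$, for otherwise $\|f\|$ would be
integrable and $G$ would be bounded by \eqref{eq:G}. Under $\PP^f$ we have
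$\mathrm dW^\star=f\dd t+\mathrm dW$. By \eqref{eq:ito} and \eqref{eq:dominate},
$I_t\le C-\frac12S_t-\int_0^t\ip f{\mathrm dW}$. This tends to $-\infty$ on $\{S_T=\infty\}$, by the
strong law for continuous local martingales.
\end{proof}

We now allow the proposal to use the force $\theta f$, with $\theta>0$, while the model is unchanged.
By Lemma~\ref{lem:girsanov}, the weight $\Psi_\theta=\Psi D^f/D^{\theta f}$, set to zero off $\Gamma$,
satisfies $\Psi_\theta\dd\PP^{\theta f}=\Psi\dd\PP^f$. It can thus replace $\Psi=\Psi_1$ in
Proposition~\ref{prop:ac}. By \eqref{eq:ito}, no stochastic integral is needed to compute it: on
$\Gamma$,
\begin{equation}\label{eq:Psitheta}
 \Psi D^f=e^{\Lambda-S/2},\qquad
 \log\Psi_\theta=\theta I+(1-\theta)\Lambda-\tfrac12(1-\theta^2)S .
\end{equation}

\begin{lem}\label{lem:reverse}
Impose Assumption~\ref{ass:grad}. Let $q\ge1$, $\lambda=(q-1)\theta$ and
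$\delta=\frac q2\big((q-1)\theta^2-1\big)$. For every event $A\subseteq\Gamma$,
\[
 \PP^{\theta f}\big[\Psi_\theta^q\ind_A\big]=\PP^{-\lambda f}\big[e^{q\Lambda+\delta S}\ind_A\big].
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:girsanov}, the left-hand side equals
$\LL^\star[(\Psi D^f)^q(D^{\theta f})^{1-q}\ind_A]$. Now
\[
 (D^{\theta f})^{1-q}=D^{-\lambda f}\exp\big(\tfrac12q(q-1)\theta^2S\big).
\]
Insert this and \eqref{eq:Psitheta}, and apply Lemma~\ref{lem:girsanov} to the force $-\lambda f$. The
process with this force may explode, which that lemma allows.
\end{proof}

\subsection{The critical moment}

\begin{thm}\label{thm:moments}
Impose Assumption~\ref{ass:grad}, let $\theta>0$ and put $q_*=1+\theta^{-2}$. The following holds for
every $T$, $z_0$ and every target.
\begin{enumerate}
\item Suppose that $1\le q<q_*$, or that $q=q_*$ and $\mathcal AU$ is bounded above. Then
\[
 \PP^{\theta f}[\Psi_\theta^q]\le Ce^{qU(v_0)},
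\]
where $C$ depends neither on $z_0$ nor on the bearing.
\item Suppose that $q>q_*$, or that $q=q_*$, $\ell\equiv0$ and $(1-\theta)^2\Delta U$ is bounded below.
Then there is a $c>0$ such that, for all large $K$,
\[
 \PP^{\theta f}\big[\Psi_\theta^q\ind_{\Gamma_K}\big]\ge c\,K^{k\nu(\gamma-1)} .
\]
In particular, $\PP^{\theta f}[\Psi_\theta^q]=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\lambda$ and $\delta$ be as in Lemma~\ref{lem:reverse}. The number $\delta$ has the sign of
$q-q_*$, and
\begin{equation}\label{eq:FK}
 q\Lambda+\delta S=qU(v_0)-qU(V_T)+\int_0^T\big(q\mathcal AU+\delta\|\nabla U\|^2\big)(V_t)\dd t .
\end{equation}
In case (i) the integrand is bounded above, by \eqref{eq:dominate} or by assumption. As $U$ is bounded
below, (i) follows from Lemma~\ref{lem:reverse}.

In case (ii) we have $\lambda>0$ and
\begin{equation}\label{eq:pot}
 q\mathcal AU+\delta\|\nabla U\|^2\ge\lambda\Delta U-C .
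\end{equation}
For $q>q_*$ this follows from \eqref{eq:dominate}. For $q=q_*$ and $\ell\equiv0$ it follows from
$q/2-\lambda=\frac12(1-\theta^{-1})^2$.

In the rest of the proof, $Z$ solves \eqref{eq:guided} with the force $-\lambda f=\lambda\nabla U$. Let
$t_0=T/2$, and fix $M$ such that \eqref{eq:w} has probability at least $1/2$. Let $\eps>0$ be small and
$t_1=T-\eps$. In Steps 1--3 we fix a noise path that satisfies \eqref{eq:w}. No constant depends on this
path or on $\eps$.

\emph{Step 1: a set of good states at time $t_1$.} Let
\[
 O_\eps=\big\{z\colon\|z\|\le1,\ \|N(n(t_1,z))\|\le\eps^{k-1}\big\}.
\]
For $k=1$ this is the unit ball. For $k\ge2$, we have $n(t_1,z)=(k-1)!\,x+O(\eps)$ on the unit ball,
with a remainder that does not depend on $x$. Integrating first over $x$, we see that in both cases
\begin{equation}\label{eq:vol}
 \operatorname{Leb}(O_\eps)\ge c\,\eps^{(k-1)\nu}.
\end{equation}
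If $\hat Z_{t_1}\in O_\eps$, then $1\le G_{t_1}\le4$. For small $\eps$, Lemma~\ref{lem:trap} shows that
the solution continues to $[t_1,T)$ and satisfies $\|Z\|\le12$ there.

\emph{Step 2: solving backwards.} Let $a=1/(\gamma-1)$. We show that, for a large constant $B$, every
solution with $\hat Z_{t_1}\in O_\eps$ extends backwards to $[t_0,t_1]$ and satisfies
\begin{equation}\label{eq:barrier}
 \|\hat V_t\|<B\tau^{-a}.
\end{equation}
For large $B$ the inequality holds at $t_1$. Suppose that it holds on $(t,t_1]$. If $k\ge2$, then $a<1$.
Integration shows that the first $k-1$ blocks are bounded by $CB$ on this interval, and by
\eqref{eq:ydot},
\[
 \|N(y_t)\|\le2\eps^{k-1}+CB\int_\eps^\tau s^{k-2-a}\dd s\le CB\tau^{k-1-a}.
\]
It follows that $G_t\le CB\tau^{-a}$. For $k=1$ this last bound is immediate, since $G\le3\rho$. Here $C$
does not depend on $B$. In particular, the solution can be continued backwards as long as
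\eqref{eq:barrier} holds.

Suppose now that equality occurs in \eqref{eq:barrier} at time $t$. Then $\|\hat V_t\|\ge BT^{-a}$ is
large while $w$ is bounded, so Assumption~\ref{ass:grad} gives
$\ip{\hat V_t}{\nabla U(V_t)}\ge c\|\hat V_t\|^{\gamma+1}$. The other terms on the right-hand side of
\eqref{eq:V} have norm at most $CG_t/\tau$. Since $a\gamma=1+a$, we obtain at time $t$
\[
 \ddt\big(\|\hat V\|-B\tau^{-a}\big)\ge(c\lambda B^\gamma-CB)\,\tau^{-1-a}>0,
\]
if $B$ is large. This contradicts \eqref{eq:barrier} on $(t,t_1]$, and the claim is proved.

We conclude that there are constants $R_0$ and $C_*$ such that $\hat Z_{t_1}\in O_\eps$ implies
\begin{equation}\label{eq:back}
 \|Z_{t_0}\|\le R_0\qquad\text{and}\qquad\sup_{t_0\le t<T}\|Z_t\|\le C_*\eps^{-a}.
\end{equation}

\emph{Step 3: the Jacobian.} Let $\Phi$ be the flow map $Z_{t_0}\mapsto\hat Z_{t_1}$, defined on the open
set of states whose solution exists up to time $t_1$. The vector field is $C^1$ in the state, so $\Phi$
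is a $C^1$ diffeomorphism onto its image. By Step 2, this image contains $O_\eps$. Liouville's formula and
\eqref{eq:div} give
\[
 \det D\Phi(z)=\exp\int_{t_0}^{t_1}\big(\lambda\Delta U(V_t)+\tr J+\dv_vr(t,Z_t)\big)\dd t
 \le C\eps^{(2k-1)\nu}\,Y(z),
\]
where $Y(z)=\exp\big(\lambda\int_{t_0}^{t_1}\Delta U(V_t)\dd t\big)$ is evaluated along the solution with
$Z_{t_0}=z$. By a change of variables and \eqref{eq:vol},
\begin{equation}\label{eq:mass}
 \int_{\Phi^{-1}(O_\eps)}Y(z)\dd z\ge c\,\eps^{-(2k-1)\nu}\operatorname{Leb}(O_\eps)\ge c\,\eps^{-k\nu}.
\end{equation}
By \eqref{eq:back}, the domain of integration lies in the fixed ball $\{\|z\|\le R_0\}$.

\emph{Step 4: the interval $[0,t_0]$.} We show that there is an $R_1$ for which the event
$A_0=\{\sup_{t\le t_0}\|Z_t\|\le R_1\}$ satisfies
\begin{equation}\label{eq:minor}
 \PP^{-\lambda f}\big(A_0,\ Z_{t_0}\in\mathrm dz\big)\ge c\dd z\qquad\text{on }\{\|z\|\le R_0\}.
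\end{equation}
Under $\LL$, the vector $Z_{t_0}$ has a positive continuous density. Given $Z_{t_0}=z$, the path on
$[0,t_0]$ is a continuous Gaussian process whose mean is affine in $z$ and whose covariance does not
depend on $z$. Hence \eqref{eq:minor} holds for $\LL$ if $R_1$ is large. On $A_0$, the density of
$\PP^{-\lambda f}$ with respect to $\LL$ on $\mathcal F_{t_0}$ is
\[
 \frac{g(t_0,Z_{t_0})}{g(0,z_0)}
 \exp\Big(-\lambda(\Lambda_{t_0}-I_{t_0})-\tfrac12\lambda^2S_{t_0}\Big).
\]
This follows from \eqref{eq:Lstar}, \eqref{eq:ito} and Girsanov's theorem for a truncated force. The
density is bounded away from zero on $A_0$, which proves \eqref{eq:minor}.

\emph{Step 5: conclusion.} Let $A$ be the event that $A_0$ and \eqref{eq:w} occur, and that the solution
reaches time $t_1$ with $\hat Z_{t_1}\in O_\eps$. For small $\eps$, \eqref{eq:back} shows that
$A\subseteq\Gamma_K$ with $K=C_*\eps^{-a}$. On $A$ the path is bounded by a constant outside $[t_0,t_1]$.
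By \eqref{eq:FK} and \eqref{eq:pot}, it follows that $e^{q\Lambda+\delta S}\ge c\,Y(Z_{t_0})$ on $A$.

The restriction of $w$ to $[t_0,T]$ is independent of the solution up to time $t_0$. Conditioning on it
and using \eqref{eq:minor} and \eqref{eq:mass}, we obtain
\[
 \PP^{-\lambda f}\big[e^{q\Lambda+\delta S}\ind_{\Gamma_K}\big]\ge c\,\eps^{-k\nu}
 =c'K^{k\nu(\gamma-1)} .
\]
Lemma~\ref{lem:reverse} completes the proof.
\end{proof}

\begin{ex}[Double well]\label{ex:well}
Let $\mathrm dX_t=(X_t-X_t^3)\dd t+\mathrm dW_t$ be conditioned on $X_T=x_T$. With $\ell\equiv0$, the
guided process is the classical proposal
\[
 \dd X_t=\Big(X_t-X_t^3+\frac{x_T-X_t}{T-t}\Big)\dd t+\dd W_t .
\]
After a translation, Assumption~\ref{ass:grad} holds with $k=p=1$ and $\gamma=3$. Here
$\ip{\hat V}{N(n)}\ge0$ and $\ip{\hat V}f\le C$, so \eqref{eq:V} gives
$\frac{\mathrm d}{\mathrm dt}\rho^2\le C\tau^{-2/3}\rho^2$. Thus $\PP^f(\Gamma)=1$, and the proposal ends
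at $x_T$ almost surely. Nevertheless, for all $x_0$, $x_T$, $T$ and $q\ge1$, the weight has a finite
$q$th moment if and only if $q<2$. Heavy tails can therefore occur when the target is never missed.
\end{ex}

\begin{rem}
Under Assumption~\ref{ass:grad}, both defects disappear if a bounded Lipschitz force $\bar f$ is used in
the proposal while the model keeps the force $f$. By Lemma~\ref{lem:girsanov} this proposal ends in the
target, and its weight is $e^{\Lambda-S/2}/D^{\bar f}$. The numerator is bounded by \eqref{eq:dominate},
so the weight has moments of all orders. For $\bar f\equiv0$ the proposal is that of \cite{DH}, and the
weight is bounded, as in \cite{BR}.
\end{rem}

\section{The nearly-constant-speed model in detail}\label{sec:ncs}

The model of \cite[Section 9.2]{vdM} has $k=p=2$ and
\[
 \dd X_t=V_t\dd t,\qquad\dd V_t=b(V_t)\dd t+\eta\dd W_t,\qquad b(v)=-\kappa(\|v\|^2-v_*^2)v .
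\]
The guiding term is computed from an auxiliary force $\ell(v)=Jv+\beta$, with $J$ symmetric. The cut-off
replaces $b(v)$ by $b(v\min(1,K/\|v\|))$.

\begin{cor}\label{cor:ncs}
Consider the guided process without cut-off. The following holds for all $\kappa,\eta,v_*,T>0$, every
initial state, every bearing and every such auxiliary force.
\begin{enumerate}
\item The terminal position exists almost surely, and its law has full support in $\RR^2$.
\item The weight \eqref{eq:Psi}, with the integral read as a limit at $T$, vanishes on almost all paths
that miss the ray.
\item The weight has moments of all orders in $[1,2)$ and of no order above $2$. Its variance is infinite
if $J=0$ and $\beta=0$, and finite if $J$ is negative definite.
\item If $J=0$ and $\beta=0$, the weight of the model with cut-off $K$ has second moment at least $cK^4$
for all large $K$.
\end{enumerate}
Moreover, for almost every bearing $g(0,z_0)\Psi$ is an unbiased estimator of the likelihood.
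\end{cor}

\begin{proof}
Dividing the state by $\eta$ changes neither the ray, the weight nor the form of the model, so we may take
$\eta=1$. Then $f=b-\ell$ is the sum of $-\kappa\|v\|^2v$ and an affine function. Part (i) is
Theorem~\ref{thm:hit}(ii) with $\omega(s)=\kappa s^3$. Furthermore, $f=-\nabla U$ with
\[
 U(v)=\tfrac14\kappa(\|v\|^2-v_*^2)^2+\tfrac12\ip v{Jv}+\ip\beta v,
\]
so Assumption~\ref{ass:grad} holds with $\gamma=3$. Part (ii) follows from Lemmas~\ref{lem:girsanov}
and~\ref{lem:zero}. We have $\mathcal AU(v)=\kappa\|v\|^2\ip v{Jv}+O(1+\|v\|^3)$, which is bounded above
if $J$ is negative definite. Hence (iii) is Theorem~\ref{thm:moments} with $\theta=1$. On $\Gamma_K$ the
guided processes with and without cut-off coincide, and so do their weights. This gives (iv), because
$k\nu(\gamma-1)=4$. The last statement is Proposition~\ref{prop:ac}.
\end{proof}

Three auxiliary forces are used in \cite{vdM}. The nearly-constant-velocity auxiliary has $J=0$ and
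$\beta=0$, and gives infinite variance. The Taylor auxiliary has $J=Db(v_0)$, which is negative definite if
$\|v_0\|>v_*$; the variance is then finite. The speed-circle auxiliary has a negative semi-definite $J$ of
rank one, and subtracting any positive multiple of the identity from it guarantees a finite variance. No
choice of symmetric $J$ and of $\beta$ gives a third moment, whereas by Theorem~\ref{thm:moments} any
damping factor $\theta<1/\sqrt2$ does.

\begin{rem}
Corollary~\ref{cor:ncs} does not contradict the results of \cite{vdM}, which concern a fixed cut-off. We
have not estimated the probability of a miss or the constant in (iv), and both may be very small for the
parameters used there. Two cases are left open. One is the second moment for auxiliary forces not covered
by (iii), such as the unmodified speed-circle auxiliary. The other is the critical moment when $k\ge2$ and
$1<\gamma\le2$.
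\end{rem}

\appendix
\section{Proof of Lemma \ref{lem:r}}

All error terms below are uniform in $t\in[0,T)$ and in $z$. The mean $m(t,z)$ is the position at time $T$
in the linear model without noise. Its Taylor expansion gives
\begin{equation}\label{eq:m}
 (k-1)!\,m(t,z)=n(t,z)+O\big(\tau^k(1+\|z\|)\big).
\end{equation}
Let $L(t)$ be the derivative of the affine map $m(t,\cdot)$ with respect to $v$. Then
\[
 L(t)=\frac{\tau^{k-1}}{(k-1)!}\big(I_p+O(\tau)\big),\qquad
 \Sigma(t)=\int_t^TL(s)L(s)^\top\dd s=\frac{\tau^{2k-1}}{(2k-1)((k-1)!)^2}\big(I_p+O(\tau)\big).
\]
Since $L(s)$ is invertible for $s$ near $T$, the matrix $\Sigma(t)$ is positive definite for all $t<T$. It
follows that
\begin{equation}\label{eq:LS}
 L^\top\Sigma^{-1}=\frac{(2k-1)(k-1)!}{\tau^k}\big(I_p+O(\tau)\big),\qquad
 L^\top\Sigma^{-1}L=\frac{2k-1}\tau\big(I_p+O(\tau)\big).
\end{equation}
For a point, $r=-L^\top\Sigma^{-1}m$ and $\dv_vr=-\tr(L^\top\Sigma^{-1}L)$. Both claims then follow from
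\eqref{eq:m} and \eqref{eq:LS}.

For a ray we complete the square, as in \cite[Section 3]{vdM}. Put $\sigma^2=(u^\top\Sigma^{-1}u)^{-1}$ and
$\mu=\sigma^2u^\top\Sigma^{-1}m$. Let $R$ be a random variable with density proportional to
$R^{p-1}\exp(-(R-\mu)^2/(2\sigma^2))$ on $(0,\infty)$, and let $\bar R$ be its mean. Differentiating $g$
under the integral sign gives
\begin{equation}\label{eq:rray}
 r=-L^\top\Sigma^{-1}(m-\bar Ru),\qquad
 \dv_vr=-\tr(L^\top\Sigma^{-1}L)+\Var(R)\,\|L^\top\Sigma^{-1}u\|^2 .
\end{equation}
As $p\ge2$, the density vanishes at zero. For affine $\psi$, integration by parts yields
\[
 \EE\big[(R-\mu)\psi(R)\big]=\sigma^2\,\EE\big[\psi'(R)+(p-1)\psi(R)/R\big].
\]
The choices $\psi(R)=1$, $\psi(R)=R$ and $\psi(R)=R-\bar R$ give
\[
 \bar R\ge\mu,\qquad\EE[R(R-\mu)]=p\sigma^2,\qquad\Var(R)\le\sigma^2,
\]
where the last inequality uses $\bar R\,\EE[1/R]\ge1$. Since
$\sigma^2\|L^\top\Sigma^{-1}u\|^2=(2k-1)/\tau+O(1)$, the bound \eqref{eq:div} follows from \eqref{eq:LS} and
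\eqref{eq:rray}.

If $\mu\ge0$, then $\EE(R-\mu)^2=p\sigma^2-\mu(\bar R-\mu)\le p\sigma^2$. If $\mu<0$, then
$\EE R^2=p\sigma^2+\mu\bar R\le p\sigma^2$. In both cases
$|\bar R-\mu_+|\le\sqrt p\,\sigma=O(\tau^{k-1/2})$. Next, $\sigma^2\Sigma^{-1}=I_p+O(\tau)$, and the vector
$m-\ip muu$ is orthogonal to $u$ and has norm at most $\|N(m)\|$. Hence
\[
 \mu-\ip mu=\sigma^2u^\top\Sigma^{-1}\big(m-\ip muu\big)=O\big(\tau\|N(m)\|\big).
\]
Together these estimates show that $m-\bar Ru=N(m)+O\big(\tau\|N(m)\|+\tau^{k-1/2}\big)$. By \eqref{eq:m},
we also have $(k-1)!\,N(m)=N(n)+O(\tau^k(1+\|z\|))$. Substituting both expansions into \eqref{eq:rray} and
using \eqref{eq:LS} gives \eqref{eq:r}. \qed

\end{document}
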